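\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=27mm]{geometry}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\operatorname{O}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}

\numberwithin{equation}{section}
\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Def}[Lem]{Definition.}
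\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large A short proof of the likelihood asymptotics}\\[2mm]
{\bfseries\Large for a stochastic differential equation}\\[2mm]
{\bfseries\Large with uniformly distributed time delay}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Benke and Pap described the local asymptotic behaviour of the likelihood in the model
\[
 \dd X(t)=a\int_{-1}^0X(t+u)\,\dd u\,\dd t+\dd W(t),\qquad t\geq0,
\]
for all $a\in\RR$. A short self-contained proof is given, including the location of the characteristic roots. In each regime the integrand of the score is replaced by a nearby one for which an exact identity in law holds, so no martingale or functional central limit theorem is needed. For $a<-\frac{\pi^2}{2}$ the original statement needs two corrections: one to a coefficient, and one at a discrete set of parameters where several pairs of roots dominate.
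\end{abstract}

\section{Introduction}

Let $(W(t))_{t\in\RR_+}$ be a standard Wiener process, and let $(X_0(t))_{t\in[-1,0]}$ be a continuous process independent of it. For $a\in\RR$, write $X^{(a)}$ for the pathwise unique solution of
\begin{equation}\label{SDDE}
 \begin{cases}
  \dd X(t)=a\int_{-1}^0X(t+u)\,\dd u\,\dd t+\dd W(t), & t\in\RR_+,\\
  X(t)=X_0(t), & t\in[-1,0].
 \end{cases}
\end{equation}
Gushchin and K\"uchler \cite{GK} found the local asymptotics of the likelihood for an equation with a point delay. Benke and Pap adapted their method to \eqref{SDDE} in \cite[Propositions 4.1--4.5]{BP1}, and to general delay measures in \cite{BP2}. The proof in \cite{BP1} quotes the location of the characteristic roots, an expansion of the fundamental solution, an ergodic lemma, a stable martingale limit theorem, a functional central limit theorem, and a theorem on joint convergence of martingales and their quadratic variations. Four further lemmas handle initial values and cross terms.

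We prove these five propositions without quoting any of those results; the fifth is corrected as explained in Remark \ref{corr}. The score is a stochastic integral, and the observed information is the squared norm of its integrand. Both are therefore insensitive to a change of the integrand that is small in mean square. We make one such change in each regime.
\begin{itemize}
\item In the stable case we stop the integrand when its norm reaches the limiting value. The score becomes exactly normal.
\item In the two critical cases we freeze its amplitude between integer times. Score and information then have exactly the joint law of Riemann sums for their limits.
\item In the two explosive cases we freeze the amplitude in the middle of the observation interval. The score becomes exactly mixed normal.
\end{itemize}
The first device is the classical route to asymptotic normality of stochastic integrals, see Kutoyants \cite[Chapter 1]{Kut}. The third goes back to Anderson's treatment of explosive autoregression \cite{And}. The second starts from the usual sine and cosine components (Chan and Wei \cite{CW}, and \cite{GK,BP1}), and uses that at integer times they already form a standard Gaussian random walk.

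Two deterministic lemmas are needed; both are proved in Section \ref{proofs}. The fundamental solution $x_{0,a}$ and its moving average $y_a$ are determined by $x_{0,a}=0$ on $[-1,0)$ and
\begin{equation}\label{fund}
 x_{0,a}(t)=1+a\int_0^ty_a(s)\,\dd s,\qquad
 y_a(t)=\int_{-1}^0x_{0,a}(t+u)\,\dd u,\qquad t\in\RR_+.
\end{equation}
Put
\[
 g(z):=\int_{-1}^0\ee^{zu}\,\dd u,\qquad h_a(z):=z-ag(z),\qquad z\in\CC.
\]
The zeros of $h_a$ are called roots, and $v_0(a)$ denotes the supremum of their real parts. Let $L_a$ be the set of roots with real part $\max\{v_0(a),0\}$. It is closed under conjugation.

\begin{Lem}\label{roots}
Every half-plane $\Re z\geq\gamma$ contains only finitely many roots. Moreover,
\begin{enumerate}
\item[{\rm(i)}] if $a\in\bigl(-\frac{\pi^2}{2},0\bigr)$, then $v_0(a)<0$ and $L_a=\emptyset$;
\item[{\rm(ii)}] $L_0=\{0\}$ and $L_{-\pi^2/2}=\{\ii\pi,-\ii\pi\}$;
\item[{\rm(iii)}] if $a>0$, then $v_0(a)>0$ and $L_a=\{v_0(a)\}$;
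\item[{\rm(iv)}] if $a<-\frac{\pi^2}{2}$, then $v_0(a)>0$ and $L_a$ contains no real number.
\end{enumerate}
Each $\lambda\in L_a$ is a simple root. The number $c_\lambda:=g(\lambda)/h_a'(\lambda)$ equals $1$ if $a=0$, and otherwise
\begin{equation}\label{c}
 c_\lambda=\frac{1-\ee^{-\lambda}}{\lambda^2+2\lambda-a}\ne0.
\end{equation}
\end{Lem}

\begin{Lem}\label{res}
For every $a\in\RR$ there is a nonzero $\gamma<\max\{v_0(a),0\}$ such that
\[
 y_a(t)=\sum_{\lambda\in L_a}c_\lambda\ee^{\lambda t}+\OO(\ee^{\gamma t}),\qquad t\in\RR_+.
\]
\end{Lem}

\section{Quadratic approximations to likelihood ratios}

Let $\PP_{a,T}$ be the law of $X^{(a)}|_{[-1,T]}$ on $C([-1,T])$, with the same initial process for all $a$. Let $\cE_T$ be the experiment $\{\PP_{a,T}:a\in\RR\}$. The following are the definitions of \cite{BP1} for a scalar parameter; see also Le Cam and Yang \cite{LY}. Throughout, $Z$ is a standard normal variable independent of everything else.

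\begin{Def}
The family $(\cE_T)_{T>0}$ is locally asymptotically quadratic (LAQ) at $a$, with scaling $r_{a,T}$ and limit $(\Delta_a,J_a)$, if there are random pairs $(\Delta_{a,T},J_{a,T})\distr(\Delta_a,J_a)$ such that
\begin{equation}\label{quad}
 \log\frac{\dd\PP_{a+r_{a,T}h_T,T}}{\dd\PP_{a,T}}(X^{(a)}|_{[-1,T]})
 =h_T\Delta_{a,T}-\frac12h_T^2J_{a,T}+\mathrm{o}_{\PP}(1)
\end{equation}
as $T\to\infty$ for every bounded real family $(h_T)$, and if
\begin{equation}\label{norm}
 \PP(J_a>0)=1,\qquad \EE\exp\Bigl\{h\Delta_a-\frac12h^2J_a\Bigr\}=1,\quad h\in\RR.
\end{equation}
It is locally asymptotically mixed normal (LAMN) if one can take $\Delta_a=Z\sqrt{J_a}$, and locally asymptotically normal (LAN) if in addition $J_a$ is nonrandom.
\end{Def}

For $\Delta_a=Z\sqrt{J_a}$, the second condition in \eqref{norm} follows by conditioning on $J_a$.

\begin{Def}
The family is periodically LAMN (PLAMN) at $a$ with period $D>0$ if \eqref{quad} holds and, for every $d\in[0,D)$, there is an almost surely positive variable $J_a(d)$ with
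\[
 (\Delta_{a,kD+d},J_{a,kD+d})\distr\bigl(Z\sqrt{J_a(d)},J_a(d)\bigr)
\]
as $k\to\infty$ through the integers.
\end{Def}

\section{Radon--Nikodym derivatives}

We use Bene\v s's criterion \cite[Corollary 3.5.16]{KS}. Let $\cW$ be a standard Wiener process in $\RR^p$, and let $\mu$ be a progressively measurable $\RR^p$-valued functional of it. If $|\mu(t)|\leq C(1+\max_{s\leq t}|\cW(s)|)$ on $[0,T]$ for a constant $C$, then
\begin{equation}\label{Benes}
 \EE\exp\biggl\{\int_0^T\mu^\top\dd\cW-\frac12\int_0^T|\mu|^2\,\dd t\biggr\}=1.
\end{equation}

\begin{Lem}\label{RN}
Put $Y(t):=\int_{-1}^0X^{(a)}(t+u)\,\dd u$. For any scaling, \eqref{quad} holds without remainder, with
\[
 \Delta_{a,T}:=r_{a,T}\int_0^TY(t)\,\dd W(t),\qquad
 J_{a,T}:=r_{a,T}^2\int_0^TY(t)^2\,\dd t.
\]
\end{Lem}

\noindent{\bf Proof.}
Condition on $X_0$ and let $b:=r_{a,T}h_T$. By Gronwall's inequality, \eqref{Benes} applies to $\cW=W$ and $\mu=bY$. Take the exponential in \eqref{Benes} as a density. By Girsanov's theorem, $W-b\int_0^{\cdot}Y\,\dd t$ is a Wiener process on $[0,T]$ under the new measure, so $X^{(a)}$ solves \eqref{SDDE} with parameter $a+b$. Since the density is a function of $X^{(a)}|_{[-1,T]}$, it is the likelihood ratio.
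\proofend

\section{Local asymptotics of likelihood ratios}\label{results}

\begin{Pro}\label{LAN}
At every $a\in\bigl(-\frac{\pi^2}{2},0\bigr)$, LAN holds with $r_{a,T}=T^{-1/2}$ and $J_a=\int_0^\infty y_a(t)^2\,\dd t$.
\end{Pro}

\begin{Pro}\label{LAQ1}
At $a=0$, LAQ holds with $r_{a,T}=T^{-1}$ and
\[
 \Delta_a=\int_0^1\cW\,\dd\cW,\qquad J_a=\int_0^1\cW^2\,\dd t,
\]
for a standard Wiener process $\cW$.
\end{Pro}

\begin{Pro}\label{LAQ2}
At $a=-\frac{\pi^2}{2}$, LAQ holds with $r_{a,T}=T^{-1}$ and
\begin{gather*}
 \Delta_a=\frac{16\int_0^1(\cW_1\,\dd\cW_2-\cW_2\,\dd\cW_1)
   -4\pi\int_0^1(\cW_1\,\dd\cW_1+\cW_2\,\dd\cW_2)}{\pi(\pi^2+16)},\\
 J_a=\frac{16}{\pi^2(\pi^2+16)}\int_0^1(\cW_1^2+\cW_2^2)\,\dd t,
\end{gather*}
for independent standard Wiener processes $\cW_1$ and $\cW_2$.
\end{Pro}

For $\lambda\in L_a$ and $t\in\RR_+$, put
\[
 U_\lambda(t):=X_0(0)+a\int_{-1}^0\int_u^0\ee^{-\lambda(s-u)}X_0(s)\,\dd s\,\dd u
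 +\int_0^t\ee^{-\lambda s}\,\dd W(s).
\]
If $\Re\lambda>0$, the last term is an $L^2$-bounded martingale, so $U_\lambda:=\lim_{t\to\infty}U_\lambda(t)$ exists almost surely.

\begin{Pro}\label{LAMN}
Let $a>0$ and $v:=v_0(a)$. Then LAMN holds at $a$ with $r_{a,T}=\ee^{-vT}$ and
\[
 J_a=\frac{(1-\ee^{-v})^2}{2v(v^2+2v-a)^2}\,U_v^2.
\]
\end{Pro}

\begin{Pro}\label{PLAMN}
Let $a<-\frac{\pi^2}{2}$ and $v:=v_0(a)$. Suppose that the frequency $\kappa_0(a)>0$ of the rightmost roots is well defined, that is, $L_a=\{\lambda_0,\overline{\lambda_0}\}$ with $\lambda_0=v+\ii\kappa_0(a)$. Then PLAMN holds at $a$ with $D=\pi/\kappa_0(a)$, $r_{a,T}=\ee^{-vT}$ and
\begin{equation}\label{Jd}
 J_a(d)=\int_0^\infty\ee^{-2vs}V(d-s)^2\,\dd s,\qquad
 V(t):=2\Re\bigl(c_{\lambda_0}U_{\lambda_0}\ee^{\ii\kappa_0(a)t}\bigr).
\end{equation}
\end{Pro}

The last two propositions are special cases of the next one, which covers every explosive parameter.

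\begin{Pro}\label{expl}
Let $a>0$ or $a<-\frac{\pi^2}{2}$, and put $r_{a,T}=\ee^{-v_0(a)T}$. Let $T_k\to\infty$ be such that $\zeta_\lambda:=\lim_k\ee^{\ii T_k\Im\lambda}$ exists for each $\lambda\in L_a$. (Every sequence tending to infinity has such a subsequence.) Then $(\Delta_{a,T_k},J_{a,T_k})\distr(Z\sqrt J,J)$, where
\[
 J:=\int_0^\infty\biggl(\sum_{\lambda\in L_a}c_\lambda\zeta_\lambda U_\lambda\ee^{-\lambda s}\biggr)^2\dd s>0
 \qquad\text{almost surely.}
\]
\end{Pro}

\begin{Rem}\label{corr}
Propositions \ref{LAN}--\ref{LAMN} are exactly those of \cite{BP1}. Proposition \ref{PLAMN} departs from the arXiv version of \cite[Proposition 4.5]{BP1} in two ways. The Appendix, on which the proofs do not depend, shows that both changes are necessary.

(a) Our $V$ is the process $V^{(a)}$ of \cite{BP1} formed with $\varphi_a(t)=2\Re(c_{\lambda_0}\ee^{\ii\kappa_0(a)t})$, the leading oscillation of $y_a$. In \cite{BP1}, $\varphi_a$ is taken from $x_{0,a}$, so the factor $g(\lambda_0)$ is lost. The coefficient used here agrees with the later result \cite[Theorem 3.3]{BP2}.

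(b) The definition of $\kappa_0(a)$ in \cite{BP1} presupposes that $L_a$ is a single pair. The parameters $a<-\frac{\pi^2}{2}$ for which this fails form a sequence tending to $-\infty$. At these points the one-frequency formula \eqref{Jd} is false in general, whichever pair is chosen, and Proposition \ref{expl} takes its place.
\end{Rem}

\section{Maximum likelihood estimates}

By Lemma \ref{RN}, on the event $\{J_{a,T}>0\}$ the likelihood is maximal at
\[
 \widehat a_T=\frac{\int_0^TY\,\dd X^{(a)}}{\int_0^TY^2\,\dd t}
 =a+r_{a,T}\frac{\Delta_{a,T}}{J_{a,T}}.
\]
The limiting information is positive in every case, so the continuous mapping theorem gives the following.

\begin{Pro}
In Propositions \ref{LAN}--\ref{LAMN} we have $r_{a,T}^{-1}(\widehat a_T-a)\distr\Delta_a/J_a$ as $T\to\infty$. In Proposition \ref{PLAMN} the limit along $T=kD+d$ is $Z/\sqrt{J_a(d)}$, and in Proposition \ref{expl} the limit along $T_k$ is $Z/\sqrt J$.
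\end{Pro}

\section{Proofs}\label{proofs}

\noindent{\bf Proof of Lemma \ref{roots}.}
On a half-plane $\Re z\geq\gamma$ we have $g(z)=(1-\ee^{-z})/z=\OO(|z|^{-1})$. The roots there thus form a bounded set, which is finite as $h_a$ is entire. The case $a=0$ is trivial. For $a\ne0$, the roots are the nonzero solutions of
\begin{equation}\label{char}
 \lambda^2=a(1-\ee^{-\lambda}).
\end{equation}
Differentiating $zh_a(z)$ at a root gives $\lambda h_a'(\lambda)=\lambda^2+2\lambda-a$. This proves \eqref{c} for simple roots.

Let $a>0$. Since $h_a(0)<0$ and $h_a'\geq1$ on $\RR$, there is a simple root $v>0$. A root $\lambda$ with $\Re\lambda\geq v$ satisfies $|\lambda|=a|g(\lambda)|\leq ag(v)=v$, so $\lambda=v$. This is (iii).

Let $a<0$, and let $\lambda=v+\ii\kappa$ be a root with $v,\kappa\geq0$. It is simple, because the quadratic $z^2+2z-a$ has positive coefficients and hence no zero with $\Re z\geq0$. Also $\kappa\ne0$, as $h_a>0$ on $\RR_+$. The imaginary part of \eqref{char} is $2v\kappa=a\ee^{-v}\sin\kappa$, so $\sin\kappa\leq0$. Taking also the modulus in \eqref{char}, we get
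\begin{equation}\label{bound}
 \pi^2\leq\kappa^2\leq|\lambda|^2\leq2|a|.
\end{equation}
This proves (i). It also proves (ii), since $\ii\pi$ solves \eqref{char} for $a=-\frac{\pi^2}{2}$.

For (iv), it remains to find a root with positive real part. For $z=v+\ii\kappa\ne0$, the number $g(z)/z$ is real if and only if
\[
 F(v,\kappa):=(\kappa^2-v^2)\sin\kappa+2v\kappa(\ee^v-\cos\kappa)=0.
\]
For $\kappa\in[\pi,2\pi]$, the function $F(\cdot,\kappa)$ increases strictly on $\RR_+$ from $\kappa^2\sin\kappa\leq0$ to $\infty$. Its unique zero $v(\kappa)$ is therefore continuous in $\kappa$, and vanishes just at $\kappa=\pi$ and $\kappa=2\pi$. Along the curve $z=v(\kappa)+\ii\kappa$, the real number $g(z)/z$ moves from $-2/\pi^2$ to $0$. If $a<-\frac{\pi^2}{2}$, it equals $1/a$ at an interior point of the curve, and this point is the required root.
\proofend

From now on we write $y:=y_a$, $q(t):=\min\{t,1\}$, and $*$ for convolution on $\RR_+$. Sums over $\lambda$ run through $L_a$.

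\medskip
\noindent{\bf Proof of Lemma \ref{res}.}
Integrating the first equation in \eqref{fund} over $[(t-1)^+,t]$ gives
\begin{equation}\label{volt}
 y-a\,q*y=q.
\end{equation}
Hence $|y(t)|\leq\ee^{|a|t}$ by Gronwall's inequality. The Laplace transform of $q$ is $g(z)/z$, so that of $y$ is $g/h_a$ for $\Re z>|a|$. On any right half-plane, $g(z)/h_a(z)=\OO(|z|^{-2})$ as $|z|\to\infty$. The inversion integral
\[
 y(t)=\frac1{2\pi\ii}\int_{\Re z=|a|+1}\ee^{zt}\frac{g(z)}{h_a(z)}\,\dd z
\]
therefore converges absolutely, and its line of integration may be shifted. Move it to $\Re z=\gamma$, where $0\ne\gamma<\max\{v_0(a),0\}$ is chosen so that all roots with $\Re\lambda\geq\gamma$ lie in $L_a$. The residues are $c_\lambda\ee^{\lambda t}$, and the new integral is $\OO(\ee^{\gamma t})$.
\proofend

In proving the propositions, we may assume that $X_0$ is nonrandom. Indeed, $X_0$ is independent of $W$, so convergence in law for each initial path gives convergence in law for a random one by bounded convergence. Almost sure positivity carries over by Fubini's theorem. Constants below may depend on $a$ and $X_0$.

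\begin{Lem}\label{dec}
With $\gamma$ as in Lemma \ref{res} and a nonrandom function $m$,
\begin{equation}\label{Y}
 Y(t)=m(t)+\int_0^ty(t-s)\,\dd W(s),\qquad
 m(t)=\sum_\lambda c_\lambda U_\lambda(0)\ee^{\lambda t}+\OO(\ee^{\gamma t}).
\end{equation}
\end{Lem}

\noindent{\bf Proof.}
Put $f(t):=\int_{\min\{t-1,0\}}^0X_0(s)\,\dd s$, which vanishes for $t\geq1$. Integrating $X^{(a)}=X_0(0)+a\int_0^\cdot Y\,\dd s+W$ over $[(t-1)^+,t]$ gives
\[
 Y-a\,q*Y=f+X_0(0)q+q*\dd W.
\]
By Gronwall's inequality, this equation has only one continuous solution. By \eqref{volt} and Fubini's theorem, $m+y*\dd W$ solves it for $m:=f+X_0(0)y+a\,y*f$. Now insert Lemma \ref{res} into $m$, noting that $X_0(0)+a\int_0^1\ee^{-\lambda s}f(s)\,\dd s=U_\lambda(0)$.
\proofend

For a progressively measurable real process $G$, write $\|G\|^2:=\int_0^\infty G^2\,\dd t$. If $\EE\|G\|^2<\infty$, put $\Phi(G):=\bigl(\int_0^\infty G\,\dd W,\|G\|\bigr)$. The It\^o isometry and the triangle inequality give
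\[
 \EE|\Phi(H)-\Phi(G)|^2\leq2\EE\|H-G\|^2.
\]
For $H_T:=r_{a,T}Y\bone_{[0,T]}$ we have $\Phi(H_T)=(\Delta_{a,T},\sqrt{J_{a,T}})$. Consequently, {\em if
\begin{equation}\label{close}
 \EE\|H_T-G_T\|^2\to0\qquad\text{as $T\to\infty$,}
\end{equation}
then a limit in law of $\bigl(\int_0^\infty G_T\,\dd W,\|G_T\|^2\bigr)$ along any sequence $T\to\infty$ is also the limit of $(\Delta_{a,T},J_{a,T})$ along that sequence.} It remains to choose $G_T$.

\medskip
\noindent{\bf Proof of Proposition \ref{LAN}.}
Here $L_a=\emptyset$, so $m$ and $y$ are $\OO(\ee^{\gamma t})$ with $\gamma<0$. By \eqref{volt}, $y$ is not identically zero, so $0<J_a<\infty$. By \eqref{Y}, $Y$ is a Gaussian process with $\EE Y(t)^2\to J_a$ and with covariance $K(s,t)=\OO(\ee^{\gamma|t-s|})$. Hence
\[
 \operatorname{Cov}(Y(s)^2,Y(t)^2)=2K(s,t)^2+4m(s)m(t)K(s,t)=\OO(\ee^{\gamma|t-s|}).
\]
Thus $\operatorname{Var}J_{a,T}=\OO(1/T)$, and $J_{a,T}\to J_a$ in $L^2$. In particular, $\int_0^\infty Y^2\,\dd t=\infty$ almost surely.

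Let $\tau_T$ be the first time at which $\int_0^\cdot Y^2\,\dd t$ reaches $TJ_a$, and put
\[
 G_T:=T^{-1/2}Y\bone_{[0,\tau_T]}.
\]
Then $\|G_T\|^2=J_a$ and $\|H_T-G_T\|^2=|J_{a,T}-J_a|$, so \eqref{close} holds. For $\theta\in\RR$, the local martingale $\exp\{\ii\theta\int_0^tG_T\,\dd W+\frac{\theta^2}2\int_0^tG_T^2\,\dd s\}$ is bounded, so its terminal value has mean one. This says that $\int_0^\infty G_T\,\dd W$ has law $\cN(0,J_a)$.
\proofend

\noindent{\bf Proof of Propositions \ref{LAQ1} and \ref{LAQ2}.}
For $a=0$, put $p:=1$, $\psi(t):=1$ and $A:=1$. For $a=-\frac{\pi^2}{2}$, formula \eqref{c} gives $c_{\ii\pi}=-\frac{4\pi+16\ii}{\pi(\pi^2+16)}$, and we put $p:=2$,
\[
 \psi(t):=\sqrt2\begin{pmatrix}\cos\pi t\\ \sin\pi t\end{pmatrix},\qquad
 A:=\frac1{\pi(\pi^2+16)}\begin{pmatrix}-4\pi&-16\\16&-4\pi\end{pmatrix}.
\]
In both cases $\sum_\lambda c_\lambda\ee^{\lambda(t-s)}=\psi(t)^\top A\psi(s)$, and the asserted limit is
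\begin{equation}\label{lim}
 (\Delta_a,J_a)=\biggl(\int_0^1(A\cW)^\top\dd\cW,\ \int_0^1|A\cW|^2\,\dd t\biggr)
\end{equation}
for a standard Wiener process $\cW$ in $\RR^p$. This pair satisfies \eqref{norm}, by the invertibility of $A$ and by \eqref{Benes}.

Let $B(t):=\int_0^t\psi\,\dd W$. Since $\gamma<0$ and $m$ is bounded, Lemmas \ref{res} and \ref{dec} show that $Y(t)-\psi(t)^\top AB(t)$ is bounded in $L^2$. So is $B(t)-B(\lfloor t\rfloor)$, and $\EE Y(t)^2=\OO(1+t)$. With $n:=\lfloor T\rfloor$, put
\[
 G_T(t):=T^{-1}\psi(t)^\top AB(\lfloor t\rfloor)\,\bone_{[0,n)}(t).
\]
Each of the intervals $[0,n)$ and $[n,T]$ contributes $\OO(1/T)$ to $\EE\|H_T-G_T\|^2$, so \eqref{close} holds.

For every integer $k$, the matrix $\int_k^{k+1}\psi\psi^\top\dd t$ is the identity. Hence
\[
 \int_0^\infty G_T\,\dd W=\frac1T\sum_{k=0}^{n-1}(AB(k))^\top\bigl(B(k+1)-B(k)\bigr),\qquad
 \|G_T\|^2=\frac1{T^2}\sum_{k=0}^{n-1}|AB(k)|^2.
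\]
For the same reason, the independent increments $B(k+1)-B(k)$ are standard normal, so $(B(k))_{k\leq n}$ has the law of $(\sqrt T\,\cW(k/T))_{k\leq n}$. This substitution turns the two sums into the left-endpoint Riemann sums of mesh $1/T$, over $[0,n/T]$, for the integrals in \eqref{lim}. These converge to \eqref{lim} in probability.
\proofend

\noindent{\bf Proof of Propositions \ref{LAMN}--\ref{expl}.}
We start with Proposition \ref{expl}. Let $v:=v_0(a)>0$, and recall that $\gamma<v$. Lemmas \ref{res} and \ref{dec} give
\[
 \EE Y(t)^2=\OO(\ee^{2vt}),\qquad
 \EE\Bigl(Y(t)-\sum_\lambda c_\lambda U_\lambda(t)\ee^{\lambda t}\Bigr)^2=\OO(1+\ee^{2\gamma t}).
\]
Define the real process
\[
 G_T(t):=\ee^{-vT}\sum_\lambda c_\lambda U_\lambda(T/2)\ee^{\lambda t}\,\bone_{(T/2,T]}(t).
\]
For $t\geq T/2$ we have $\EE|U_\lambda(t)-U_\lambda(T/2)|^2\leq\ee^{-vT}/(2v)$. Therefore
\[
 \EE\|H_T-G_T\|^2\leq C\ee^{-2vT}\biggl(\int_0^{T/2}\ee^{2vt}\,\dd t
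 +\int_{T/2}^T\bigl(1+\ee^{2\gamma t}+\ee^{2vt-vT}\bigr)\dd t\biggr)\to0,
\]
which is \eqref{close}. The whole function $G_T$ is determined by $W|_{[0,T/2]}$, and it is integrated against later increments of $W$ only. So $\Phi(G_T)$ has exactly the law of $(Z\|G_T\|,\|G_T\|)$. Substituting $t=T_k-s$ and using dominated convergence, we get
\[
 \|G_{T_k}\|^2=\int_0^{T_k/2}\Bigl(\sum_\lambda c_\lambda\ee^{\ii T_k\Im\lambda}U_\lambda(T_k/2)\ee^{-\lambda s}\Bigr)^2\dd s\to J
 \qquad\text{almost surely.}
\]
Each $\Re U_\lambda$ is a nondegenerate normal variable, so $c_\lambda\zeta_\lambda U_\lambda\ne0$ almost surely. As $L_a\ne\emptyset$ and distinct exponentials are linearly independent, $J>0$ almost surely. This proves Proposition \ref{expl}.

If $a>0$, then $L_a=\{v\}$, so every sequence $T_k\to\infty$ qualifies, with $\zeta_v=1$ and $J=c_v^2U_v^2/(2v)$. By \eqref{c}, this is Proposition \ref{LAMN}. For Proposition \ref{PLAMN}, take $T_k=kD+d$, so that $\ee^{\ii T_k\Im\lambda}=(-1)^k\ee^{\ii d\Im\lambda}$. The sign disappears on squaring, so even and odd $k$ both give $J=J_a(d)$.
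\proofend

\section*{Appendix: justification of Remark \ref{corr}}

Let $S$ be the set of $a<-\frac{\pi^2}{2}$ for which $L_a$ contains more than one pair. For $a<0$, call a root {\em upper} if $\Re\lambda\geq0$ and $\Im\lambda>0$. Upper roots obey \eqref{bound}. They are simple, hence locally analytic functions of $a$. At most one of them is purely imaginary, since \eqref{char} then forces $\lambda=\ii\sqrt{2|a|}$.

\medskip
\noindent{\em The set $S$ has no finite accumulation point.}
Near such a point, two distinct analytic branches of upper roots would have equal real parts on a convergent sequence of parameters, and hence identically. Continue both branches as $a$ increases. While their common real part is nonnegative, they remain bounded, simple and distinct. By Lemma \ref{roots}(i) they must reach the imaginary axis, and they do so at the same $a$. This is impossible.

\medskip
\noindent{\em The set $S$ is unbounded.}
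Otherwise the rightmost upper root $v_0(a)+\ii\kappa_0(a)$ would be unique, and hence continuous in $a$, on a half-line $(-\infty,a_1)$. The imaginary part of \eqref{char} gives $\sin\kappa_0(a)<0$, so $\kappa_0$ would be bounded there. The real part gives $\kappa_0(a)^2\geq|a|(1-\ee^{-v_0(a)})$, so $v_0(a)\to0$ as $a\to-\infty$. However, $F(1,\cdot)$ has arbitrarily large zeros $\kappa$. For these, $1+\ii\kappa$ is a root for the parameter $a=(1-\kappa^2)/(1-\ee^{-1}\cos\kappa)$. Thus $v_0(a)\geq1$ along a sequence $a\to-\infty$, a contradiction.

\medskip
\noindent{\em Both changes are necessary.}
Let $a<-\frac{\pi^2}{2}$ and $X_0=0$, so that $\EE U_\lambda U_\mu=1/(\lambda+\mu)$. Put
\[
 P(t):=\sum_{\lambda,\mu\in L_a}\frac{c_\lambda c_\mu}{(\lambda+\mu)^2}\,\ee^{\ii t\Im(\lambda+\mu)}.
\]
In Proposition \ref{expl} we then have $\EE J=\lim_kP(T_k)$. Suppose that the conclusion of Proposition \ref{PLAMN} holds for some upper root $\lambda_0=v+\ii\kappa\in L_a$, with some constant $c$ in place of $c_{\lambda_0}$. Then $Q(d):=\EE J_a(d)$ is a trigonometric polynomial with frequencies $0,\pm2\kappa$ and constant term $|c|^2/(2v^2)$. Applying Proposition \ref{expl} to subsequences gives $(P-Q)(kD+d)\to0$ for every $d$. So the trigonometric polynomial $P-Q$ has mean square zero, and $P=Q$.

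If $a\in S$, let $\kappa_1<\kappa_2$ be the two largest imaginary parts in $L_a$. The frequency $\kappa_1+\kappa_2$ arises in $P$ from these two roots only, so its coefficient is nonzero. It does not occur in $Q$, a contradiction. This proves (b).

If $a\notin S$, the constant terms give $|c|=|c_{\lambda_0}|$. As $a\uparrow-\frac{\pi^2}{2}$, we have $\lambda_0\to\ii\pi$ by \eqref{bound}, so $2|c_{\lambda_0}|\to8/(\pi\sqrt{\pi^2+16})$. The amplitude of the function $\varphi_a$ printed in \cite{BP1} tends to $4/\sqrt{\pi^2+16}$ instead. This proves (a).

\end{document}
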